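# The Price of an Unknown Preconditioner: A Near-Tight $\rho^{3/4}$ Law for Deterministic High-Dimensional Polyak–Łojasiewicz Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods such as the block-wise mL-BFGS rest on the hope that a loss is ill-conditioned mainly because it is viewed in the wrong metric. We determine what this hope is worth for nonconvex losses in high dimension. Suppose that a loss is smooth and satisfies the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$ in a fixed, unknown metric whose own condition number is $\rho$. The usual bound for gradient descent is $O(\kappa\rho\log(1/\epsilon))$ iterations.

We show that a momentum method with $O(d)$ memory needs only $O(\kappa\rho^{3/4}\log(1/\epsilon))$ exact gradients, without learning the metric and without a Lipschitz Hessian. For mini-batches of smooth interpolating losses, the noise term improves from $\kappa^2\rho^2$ to $\kappa^2\rho^{3/2}$.

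We then prove that the exact-gradient bound is optimal up to logarithmic factors, when the dimension is polynomially large and $\kappa$ is at least polylogarithmic in $\rho$. The lower bound covers every deterministic first-order method and every randomized method that stays in the span of its gradients. It holds even when the unknown metric is diagonal.

## 1 Introduction

Training a model usually means minimizing an average of nonnegative sample losses,

$$
\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta):=\frac1N\sum_{i=1}^N\ell_i(\theta).
$$

Stochastic gradient descent (SGD) is slow when $\mathcal L$ is ill-conditioned. Quasi-Newton (QN) methods try to repair this by learning a metric from past parameters and gradients. Niu et al. (2023) made the approach practical at scale with mL-BFGS, which averages its secant pairs with momentum and keeps one curvature block on each node.

The theory does not explain the gain. Niu et al. assume smoothness and the PL condition, and their bound is best when the preconditioner is a multiple of the identity. There is a basic obstacle: with exact gradients and these two assumptions alone, gradient descent is already optimal (Yue et al., 2023).

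That obstacle ignores the reason for preconditioning, namely that a good metric is supposed to exist. We therefore assume that $\mathcal L$ has PL condition number $\kappa$ in some fixed metric $D$ with $I\preceq D\preceq\rho I$. Gradient descent halves the loss in $O(\kappa)$ steps if it is given $D$, and in $O(\kappa\rho)$ steps otherwise. How much of the factor $\rho$ can be recovered without being given $D$? Does it help to know that $D$ is block-diagonal?

Our contributions are the following.

1. We prove that a randomized momentum iteration reduces the expected loss by a factor $\epsilon$ in $O((\kappa\rho^{3/4}+\sigma^2\kappa^2\rho^{3/2})\log(1/\epsilon))$ steps. Here $\sigma^2$ bounds the gradient variance relative to the loss. The method is tuned from $\kappa,\rho,\sigma$ and never estimates $D$ (Theorem 1).

2. For exact gradients and loss values, we give a deterministic method with the same gradient count (Theorem 2).

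3. We prove a lower bound of $\Omega(\kappa\rho^{3/4}\log(1/\epsilon)/\log^2(2\kappa\rho))$ queries for deterministic methods and for randomized span methods. It requires polynomially large dimension and $\kappa\ge C\log^2(2\kappa\rho)$, and it holds with diagonal $D$ (Theorem 3).

In this regime, no choice of history length, block partition or damping gives a deterministic QN method a polynomial worst-case advantage over momentum.

## 2 Preliminaries

A preconditioned method takes steps

$$
\theta_{t+1}=\theta_t-\eta_t\hat H_tg_t,
$$

where $g_t$ estimates the gradient. The matrix $\hat H_t$ is diagonal in Adam and block-diagonal in mL-BFGS. Our benchmark is a fixed choice $\hat H_t=D^{-1}$.

Write $|\cdot|$ for the Euclidean norm and $\|v\|_D^2=v^\top Dv$. Let $\mathcal L$ be differentiable with $\inf\mathcal L=0$, and let $\kappa,\rho\ge1$. The assumptions refer to one symmetric matrix $D$ with $I\preceq D\preceq\rho I$.

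**AS 1 (Smoothness).** $\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|_{D^{-1}}\le\|\theta-\theta'\|_D$ for all $\theta,\theta'$.

**AS 2 (PL).** $\|\nabla\mathcal L(\theta)\|_{D^{-1}}^2\ge\frac2\kappa\mathcal L(\theta)$ for all $\theta$.

**AS 3 (Noise).** Given the past, a gradient estimate $g$ at $\theta$ is unbiased and satisfies $\mathbb E\|g-\nabla\mathcal L(\theta)\|_{D^{-1}}^2\le2\sigma^2\mathcal L(\theta)$.

Exact gradients have $\sigma=0$. If each $\ell_i\ge0$ satisfies AS 1, then $\|\nabla\ell_i\|_{D^{-1}}^2\le2\ell_i$, so a mini-batch of $b$ independent samples has $\sigma^2=1/b$. This is the setting of Niu et al., stated in the metric $D$. Algorithms may know $\kappa,\rho,\sigma$, but not $D$.

A *first-order method* starts at $0$, makes $T$ adaptive queries for $(\mathcal L,\nabla\mathcal L)$ and outputs a point. It is a *span method* if each query and the output lie in the span of the earlier gradients.

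## 3 Randomized Momentum

The method combines two observations. The first explains why momentum benefits from a metric that it does not know. The second allows long momentum steps on a nonconvex loss.

### 3.1 Slow Directions: Exploit the Metric without Learning It

The gradient can change at rate $\rho$. The ideal preconditioned direction changes much more slowly.

**Lemma 1.** *Under AS 1, $\nabla\mathcal L$ is $\rho$-Lipschitz and $A(\theta):=D^{-1}\nabla\mathcal L(\theta)$ is $\sqrt\rho$-Lipschitz in the Euclidean norm. Moreover,*

$$
|A(\theta)|^2\le\|\nabla\mathcal L(\theta)\|_{D^{-1}}^2\le2\mathcal L(\theta).
$$

**Analysis.** Consider a point whose gradient has $D^{-1}$-norm $\omega$. All gradients within distance $\omega/(2\sqrt\rho)$ have a common component of size at least $\omega/2$ along $A$. Averaging cannot cancel this component. Momentum turns it into a decrease of order $\omega^2/\sqrt\rho$ within about $\rho^{1/4}$ steps. The decrease per step is therefore about $\omega^2/\rho^{3/4}$.

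### 3.2 Random Extrapolation: Remove the Linearization Error

Nesterov's analysis uses convexity to bound the loss after a momentum step. We use an identity instead, as do Even et al. (2021) and Zhang & Cutkosky (2024).

**Lemma 2.** *Under AS 1, if $s$ is exponential with mean one, then for all $\theta,m$,*

$$
\mathbb E\,\mathcal L(\theta+sm)-\mathcal L(\theta)=\mathbb E\langle\nabla\mathcal L(\theta+sm),m\rangle .
$$

### 3.3 The Complete Method

**Algorithm 1** (randomized momentum). Set $m_0=0$ and

$$
\gamma=\min\Big\{\frac1{2\rho^{1/4}},\frac1{48\kappa\rho\sigma^2}\Big\},\qquad \eta=\frac{\gamma^2}{\sqrt\rho},
$$

with $1/0=\infty$. For $t=0,1,\dots$:

1. Draw $s_t\sim\mathrm{Exp}(1)$ and set $z_t=\theta_t+s_tm_t$.
2. Obtain a gradient estimate $g_t$ at $z_t$.
3. Set $\theta_{t+1}=z_t-\eta g_t$ and $m_{t+1}=(1-\gamma)(m_t-\eta g_t)$.

The iteration is of the continuized Nesterov type (Even et al., 2021). Our contribution is its guarantee under AS 1–3.

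## 4 Theoretical Guarantees

We state the upper bounds, then the lower bound, and then compare costs. All proofs are in the appendix. The letters $c,C$ denote positive absolute constants.

### 4.1 Convergence Analysis

**Theorem 1.** *Under AS 1–3, Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal L(\theta_t)\le\frac{12}{11}\Big(1-\frac{\gamma}{52\kappa\sqrt\rho}\Big)^t\mathcal L(\theta_0).
$$

*Hence, for $\epsilon\le1/2$, it reaches $\mathbb E\,\mathcal L(\theta_t)\le\epsilon\mathcal L(\theta_0)$ within*

$$
O\big((\kappa\rho^{3/4}+\sigma^2\kappa^2\rho^{3/2})\log(1/\epsilon)\big)
$$

*iterations.*

With exact information, bisection can replace the randomness.

**Theorem 2.** *Under AS 1–2 and for $\epsilon\le1/2$, the deterministic Algorithm 2 of Appendix A.3 reaches $\mathcal L(\theta)\le\epsilon\mathcal L(\theta_0)$ in $O(\kappa\rho^{3/4}\log(1/\epsilon))$ iterations. It uses $O(d)$ memory. Each iteration uses at most one exact gradient and $O(\log 2\rho)$ exact loss values.*

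### 4.2 Lower Bound

**Theorem 3.** *Let $\rho\ge1$, $\kappa\ge C\log^2(2\kappa\rho)$ and $T\ge1$. Let $d$ be at least a fixed polynomial in $\kappa,\rho,T$. For every deterministic first-order method with $T$ queries, there is a loss on $\mathbb R^d$ that satisfies AS 1–2 with a diagonal $D$ and on which the output $\hat\theta$ obeys*

$$
\mathcal L(\hat\theta)\ \ge\ \frac3{16}\exp\Big(-\frac{CT\log^2(2\kappa\rho)}{\kappa\rho^{3/4}}\Big)\mathcal L(0)\ >\ 0 .
$$

*There is also one such loss on which the inequality holds surely for every randomized span method.*

*Remark 1.* A diagonal matrix is block-diagonal for every partition. The theorem therefore applies to full-batch mL-BFGS at any granularity, although its blocks can represent the ideal preconditioner exactly.

*Remark 2.* The hard loss is a chain of cells. Halving the loss requires crossing about $\kappa\sqrt\rho$ cells, and each cell takes about $\rho^{1/4}$ queries. Each cell also has a direction of low curvature, along which a method that knows $D$ would descend quickly. That direction involves a coordinate on which all observed gradients vanish.

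### 4.3 Complexity Analysis

Table 1 omits the common factor $\log(1/\epsilon)$. The SGD rows are the standard PL bounds (see Khaled & Richtárik, 2023). In the mL-BFGS row, $\xi$ and $\Xi$ bound the eigenvalues of its preconditioner.

**Table 1: Iteration bounds with an unknown and a known metric.**

| Method | Given $D$ | Iterations |
|---|---|---|
| SGD | no | $O(\kappa\rho+\sigma^2\kappa^2\rho^2)$ |
| mL-BFGS, bound of Niu et al. for smooth sample losses | no | $O(\kappa^2\rho^2\,\Xi^2/\xi^2)$ |
| **Algorithm 1** | no | $O(\kappa\rho^{3/4}+\sigma^2\kappa^2\rho^{3/2})$ |
| **Theorem 3** ($\sigma=0$, deterministic or span) | no | $\Omega(\kappa\rho^{3/4}/\log^2(2\kappa\rho))$ |
| Preconditioned SGD | yes | $O(\kappa+\sigma^2\kappa^2)$ |

For $\epsilon\le1/8$ and $\kappa\ge C\log^2(2\kappa\rho)$, Theorems 2 and 3 show that the dimension-free deterministic complexity is

$$
\widetilde\Theta\big(\kappa\rho^{3/4}\log(1/\epsilon)\big),
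$$

where only powers of $\log(2\kappa\rho)$ are hidden. The answer is the same for diagonal, block-diagonal and dense metrics.

Algorithm 1 acts coordinate by coordinate. On $p$ nodes that share the seed for $s_t$, each node stores $d/p$ momentum entries and no curvature pairs.

## 5 Related Works

Several methods compete with an unknown preconditioner on convex problems. Kunstner et al. (2023) lose a factor of order $\sqrt d$ against the best diagonal one, and Gao et al. (2025) learn one online. Tyurin et al. (2026) report an accelerated rate with an additive cost polynomial in $d$. Jambulapati et al. (2023) compute near-optimal diagonal preconditioners for linear systems. Our upper bounds allow nonconvexity and do not involve $d$.

Acceleration beyond convexity is known under other assumptions, such as an averaged Hessian condition (Wang et al., 2022) or a Lipschitz Hessian (Carmon et al., 2017). Zhang et al. (2026) give matching lower bounds for the latter class. The balance between a local radius and an inner iteration count in that literature resembles ours, but we assume no higher-order smoothness.

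Cutkosky et al. (2023) and Zhang & Cutkosky (2024) show that momentum finds points where an average of nearby gradients is small. Lemma 1 connects that goal to an unknown metric, and our noise term has the scaling that their bounds then suggest. Algorithm 2 builds on the null steps of Zhang et al. (2020) and the bisection of Jordan et al. (2023). Adding a cross term to an energy is standard in hypocoercivity (Villani, 2009). Ours contains the unknown $D$.

The lower bound uses the resisting oracle of Nemirovski & Yudin (1983), the gated chains of Carmon et al. (2020), and geometric rescaling as in Yue et al. (2023). To our knowledge, the exponent $3/4$ and the lifting that hides the metric are new.

## 6 Conclusion

Under the PL condition, an unknown fixed metric lets momentum reduce the associated condition number from $\rho$ to $\rho^{3/4}$. In the regime of Theorem 3, deterministic curvature learning cannot improve this by more than logarithms.

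The lower bound does not cover random probing outside the gradient span, Hessian oracles or small dimensions. Its losses have Lipschitz gradients but need not be twice differentiable. We have not shown that the noise term of Theorem 1 is optimal. These are worst-case results, and we report no experiments.

## A Appendix

Sections A.1–A.3 prove the upper bounds. Section A.4 constructs the hard loss and proves Theorem 3. Auxiliary notation is local to each of these four sections.

### A.1 Proof of Lemmas 1 and 2

Since $I\preceq D\preceq\rho I$, every $v$ satisfies

$$
|D^{-1}v|\le\|v\|_{D^{-1}},\qquad |v|\le\sqrt\rho\,\|v\|_{D^{-1}},\qquad \|v\|_D\le\sqrt\rho\,|v|.
$$

With AS 1, these give both Lipschitz bounds and the first displayed inequality of Lemma 1. AS 1 also gives

$$
\mathcal L(\theta+v)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),v\rangle+\tfrac12\|v\|_D^2. \tag{1}
$$

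Taking $v=-A(\theta)$ and using $\mathcal L\ge0$ proves the second.

For Lemma 2, put $\phi(s)=\mathcal L(\theta+sm)$, which grows at most quadratically. Integration by parts gives $\int_0^\infty\phi'(s)e^{-s}ds=\int_0^\infty\phi(s)e^{-s}ds-\phi(0)$. ∎

### A.2 Proof of Theorem 1

The parameters satisfy $\gamma\le1/2$, $\gamma^2=\eta\sqrt\rho$ and $\rho\eta\le1/4$. Define

$$
\mathcal E=\mathcal L(\theta)+\frac{|m|^2}{2\eta},\qquad X=\langle A(\theta),m\rangle,\qquad V=\mathcal E+\frac X{12\gamma}.
$$

Lemma 1 gives $|X|\le\sqrt{2\mathcal L(\theta)}\,|m|\le\sqrt\eta\,\mathcal E$. Since $\sqrt\eta\le\gamma$,

$$
\tfrac{11}{12}\mathcal E\le V\le\tfrac{13}{12}\mathcal E. \tag{2}
$$

Consider one iteration, and condition all expectations on $(\theta,m)$. Put $h=\nabla\mathcal L(z)$, $q=\|h\|_{D^{-1}}^2$ and $p=m-\eta g$, so that $m^+=(1-\gamma)p$.

**Energy.** Lemma 2, $\rho$-smoothness and unbiasedness give

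$$
\mathbb E\,\mathcal L(\theta^+)\le\mathcal L(\theta)+\mathbb E\big[\langle h,m\rangle-\eta|h|^2+\tfrac\eta8|g|^2\big],
$$

$$
\mathbb E\frac{|p|^2}{2\eta}=\frac{|m|^2}{2\eta}+\mathbb E\big[-\langle h,m\rangle+\tfrac\eta2|g|^2\big].
$$

Adding these and using $|m^+|^2\le(1-\gamma)|p|^2$ yields

$$
\mathbb E\,\mathcal E^+-\mathcal E\le\mathbb E\Big[-\frac\gamma{2\eta}|p|^2-\eta|h|^2+\frac{5\eta}8|g|^2\Big]. \tag{3}
$$

**Cross term.** We have the identity

$$
X^+-X=(1-\gamma)\langle A(\theta^+)-A(z),p\rangle+\langle A(z)-A(\theta),m\rangle-\gamma\langle A(z),p\rangle-\eta\langle A(z),g\rangle .
$$

We bound the four terms using Lemma 1 and unbiasedness.

- The first is at most $\frac{\sqrt\rho}2(|p|^2+\eta^2|g|^2)$.
- The second has mean at most $\sqrt\rho|m|^2\le2\sqrt\rho\,\mathbb E[|p|^2+\eta^2|g|^2]$.
- The third is at most $\gamma\sqrt q\,|p|\le\frac\eta2q+\frac{\sqrt\rho}2|p|^2$.
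- The fourth has mean $-\eta\,\mathbb Eq$.

Therefore

$$
\mathbb EX^+-X\le\mathbb E\big[3\sqrt\rho|p|^2+\tfrac52\sqrt\rho\,\eta^2|g|^2-\tfrac\eta2q\big].
$$

Divide by $12\gamma$ and add (3):

$$
\mathbb EV^+-V\le\mathbb E\Big[-\frac\gamma{4\eta}|p|^2-\eta|h|^2+\frac{3\eta}4|g|^2-\frac\eta{24\gamma}q\Big].
$$

**Contraction.** AS 3 gives $\mathbb E[|g|^2-|h|^2]\le2\rho\sigma^2\mathbb E\mathcal L(z)$, and $2\rho\sigma^2\le1/(24\gamma\kappa)$. AS 2 gives $q\ge2\mathcal L(z)/\kappa$. Hence

$$
V-\mathbb EV^+\ge\mathbb E\Big[\frac\gamma{4\eta}|p|^2+\frac\eta4|g|^2+\frac\gamma{24\kappa\sqrt\rho}\mathcal L(z)\Big]. \tag{4}
$$

By (1) and Lemma 1, $\mathcal L(\theta)\le2\mathcal L(z)+s^2\rho|m|^2$. Since $\mathbb Es^2=2$ and $\rho\eta\le1/4$,

$$
\mathcal E\le2\mathbb E\mathcal L(z)+\frac{|m|^2}\eta\le2\,\mathbb E\Big[\mathcal L(z)+\frac{|p|^2}\eta+\eta|g|^2\Big].
$$

The right side of (4) is thus at least $\gamma\mathcal E/(48\kappa\sqrt\rho)$. By (2), it is at least $\gamma V/(52\kappa\sqrt\rho)$. Iterate, and use $V_0=\mathcal L(\theta_0)$ and $\mathcal L\le\frac{12}{11}V$. ∎

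### A.3 Proof of Theorem 2

**Algorithm 2.** Let $n=\lceil\rho^{1/4}\rceil$. The method runs in epochs. An epoch starts at $\theta=\bar\theta$ with $\mathcal L(\bar\theta)>0$ and sets

$$
\omega=\sqrt{2\mathcal L(\bar\theta)/\kappa},\qquad h=\frac\omega{128n\sqrt\rho},\qquad G=\omega\sqrt n,\qquad M=0 .
$$

It then performs $32n$ iterations of the following form.

1. If $M=0$, set $z=\theta$ and go to step 4.
2. Let $v=M/|M|$ and $\phi(s)=\mathcal L(\theta-sv)-\mathcal L(\theta)+\omega s/8$. If $\phi(h)\le0$, move to $\theta-hv$ and end the iteration.
3. Bisect $[0,h]$ to find $s<s'\le s+\omega/(8\rho)$ with $\phi(s)\le0<\phi(s')$. Set $z=\theta-sv$.
4. Let $g=\nabla\mathcal L(z)$. If $|g|\ge G$, move to $z-\min\{h,G/\rho\}\,g/|g|$. Otherwise take a *null step*: keep $\theta$ and replace $M$ by $M+g$.

**Moves.** We always have $\mathcal L(z)\le\mathcal L(\theta)$. By $\rho$-smoothness, a move in step 4 lowers the loss by at least $\frac G2\min\{h,G/\rho\}\ge\omega h/8$. A move in step 2 also lowers it by at least $\omega h/8$.

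**Null steps.** In step 3, $\phi'$ is positive somewhere in $[s,s']$. Smoothness then gives $\langle g,v\rangle\le\omega/4$. Let $M_k$ be the buffer after $k$ null steps. It follows that

$$
|M_{k+1}|^2\le(|M_k|+\omega/4)^2+G^2,
$$

and by induction $|M_k|\le k\omega/4+G\sqrt k$.

All points of the epoch lie within $64nh=\omega/(2\sqrt\rho)$ of $\bar\theta$. Put $u=A(\bar\theta)/\|\nabla\mathcal L(\bar\theta)\|_{D^{-1}}$, so that $|u|\le\|u\|_D=1$. By AS 1–2, every gradient of the epoch satisfies $\langle g,u\rangle\ge\omega/2$. Thus $|M_k|\ge k\omega/2$, which forces $k\le16n$.

An epoch therefore contains at least $16n$ moves. It lowers the loss by at least $2n\omega h=\mathcal L(\bar\theta)/(32\kappa\sqrt\rho)$. So $O(\kappa\sqrt\rho\log(1/\epsilon))$ epochs suffice. Each bisection uses $O(\log2\rho)$ values. ∎

### A.4 Proof of Theorem 3

Inequalities between vectors are coordinate-wise, and $x=x_+-x_-$ with $x_\pm\ge0$ the positive and negative parts. Call a map *regular* if it and its derivative are Lipschitz with absolute constants. Compositions of regular maps are regular, and so are products of two bounded regular functions.

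Set

$$
\delta=\rho^{-1/2},\qquad n=\lfloor\rho^{1/4}\rfloor,\qquad \Delta=\delta K,
$$

where $K$ is an integer larger than an absolute constant and $\Delta\ge1$. Note that $\delta n^2\le1$. We choose $K$ at the end.

#### A.4.1 A Chain with Bounded Gradient

Let $N(v)=\sqrt{1+|v|^2}-1$ and $\Phi(t)=1/(1+e^{-t})$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,5]$ and to $1$ on $[6,\infty)$. For $x\in\mathbb R^K$ and $0\le s<K$, let $v_s$ be $x_+$ with its first $s$ entries set to zero. Define

$$
p_s=s+N(v_s)+\Psi(x_s)\Phi(x_{s+1}),\qquad S=-\log\sum_{s=0}^{K-1}e^{-p_s},\qquad P=S-N(x_-),
$$

with the convention $\Psi(x_0)=1$.

**Lemma 3.** *The functions $S$ and $P$ are regular and nondecreasing in each coordinate, and $S\ge-1$. Moreover:*

*(a) $|\nabla P|\ge c/\log K$ everywhere.*

*(b) If $1\le k<K$, $x_k\le5$ and $x_i=0$ for $i>k$, then $P(x)\le k$ and $\partial_iP(x)=0$ for $i>k$.*

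*Proof.* Each $p_s$ is regular and nondecreasing, as is $-N(x_-)$. We have $\nabla S=\sum_s\pi_s\nabla p_s$, where the weights $\pi_s=e^{S-p_s}$ sum to one. The map $(p_s)\mapsto(\pi_s)$ is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. This proves regularity and monotonicity. The bound $S\ge-1$ follows from $p_s\ge s$.

For (b), $P\le p_k=k$. For $i>k$, the $N$ terms have zero derivative in $x_i$, and $\Psi(x_{i-1})=\Psi'(x_i)=0$.

For (a), all contributions to $\nabla P$ are nonnegative, so it suffices to bound some of them. If $|x_-|\ge1$, the term $-N(x_-)$ is enough. Assume $|x_-|<1$. Put $\nu_s=|v_s|$, which is nonincreasing in $s$. Then

$$
\nabla P\ge\sum_s\pi_s\frac{v_s}{\sqrt{1+\nu_s^2}}. \tag{5}
$$

*Case 1: the indices with $\nu_s<1$ have total weight at least $1/2$.* They satisfy $s\le p_s\le s+2$. The first of them, $s_0$, therefore has $\pi_{s_0}\ge c$, and $|x_{s_0+1}|<1$.

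If $s_0=0$ or $x_{s_0}\ge6$, then $\partial_{s_0+1}P\ge\pi_{s_0}\Phi'(x_{s_0+1})\ge c$. Otherwise $1\le\nu_{s_0-1}\le7$. Then $p_{s_0-1}\le p_{s_0}+7$, so $\pi_{s_0-1}\ge c$ and (5) gives $|\nabla P|\ge c$.

*Case 2: the indices with $\nu_s\ge1$ have total weight at least $1/2$.* Discard those with $p_s>S+\log4K$, which loses weight at most $1/4$. Since $S\le p_s$ and $\nu_s-1\le p_s\le\nu_s+K$, the remaining $\nu_s$ lie in a subinterval of $[1,\infty)$ of length $O(K)$.

Hence the indices with $\nu_s$ in some range $[B,2B)$, $B\ge1$, have weight at least $c/\log K$. Let $v$ be the vector $v_s$ of the last such index. All the others dominate $v$, so (5) gives $\nabla P\ge cv/(3B\log K)$. Finally, $|v|\ge B$. ∎

#### A.4.2 Giving Each Link Two Ends

We replace $x_i$ by a pair $(a_i,b_i)$. The next link should open only after $b_i$ has moved, and the gradient should not reveal $b_i$ beforehand.

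Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,4]$, $0\le\psi'\le1$, and $\psi'=1$ on $[5,\infty)$. Then $t-5\le\psi(t)\le(t-4)_+$. Fix a smooth nondecreasing $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For $a,b\in\mathbb R^K$, put

$$
h_i=a_i-b_i+\tanh b_i,\qquad \chi_i=\chi\Big(\sum_{j>i}(h_j)_+^2\Big),
$$

$$
t_i=\psi\big(h_i+\chi_i(1-\tanh b_i)\big),\qquad \tau_i=\psi(a_i-b_i+1).
$$

Let $C_0$ be an absolute bound on $|\nabla P|$, and define

$$
R(a,b)=P(a-t)+C_0\sum_it_i,\qquad R_1=R-C_0\sum_i\tau_i .
$$

Write $\nabla^\circ=\nabla_a+\nabla_b$. Its $i$-th entry is the derivative under a common shift of $a_i$ and $b_i$. Such shifts leave $\tau$ unchanged.

**Lemma 4.**

*(a) $R_1$ is regular and $|R_1-P(a-\tau)|\le C$.*

*(b) $\nabla^\circ R\ge0$ and $|\nabla^\circ R|\ge c/\log K$.*

*(c) Suppose that $1\le k<K$, $b_k=0$ and $a_i=b_i=0$ for $i>k$. Then $R_1\le k$, and $R$ has zero derivative in $b_k$ and in all $a_i,b_i$ with $i>k$.*

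*Proof.* (a) The vector maps $h,\tau$ are regular, as is each scalar $\chi_i$ and $t_i$. Put $e_i=t_i-\tau_i\in[-2,0]$. If $h_i\le2$, then $t_i=\tau_i=0$. If $h_j\ge1$ for some $j>i$, then $\chi_i=1$ and $e_i=0$. So the support of $e_i$ lies in

$$
\{h_i\ge2,\ h_j\le1\text{ for all }j>i\}.
$$

These closed sets are disjoint. Hence the vector $e$ and the sum $\sum_ie_i$ are bounded and regular. The claims follow from $R_1=P(a-\tau-e)+C_0\sum_ie_i$.

(b) The argument of $\psi$ in $t_i$ equals $a_i-b_i+1-(1-\chi_i)(1-\tanh b_i)$. It is nondecreasing under a common shift of any pair, so $\nabla^\circ t_i\ge0$. Therefore

$$
\nabla^\circ R=\nabla P(a-t)+\sum_i\big(C_0-\partial_iP(a-t)\big)\nabla^\circ t_i\ \ge\ \nabla P(a-t).
$$

Apply Lemma 3(a).

(c) Here $\chi_k=0$, so $a_k-t_k=a_k-\psi(a_k)\le5$. For $i>k$, $t_i$ vanishes near the point. Thus Lemma 3(b) applies to $a-t$, and $e\le0$ gives $R_1\le k$.

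The variable $b_k$ enters $t$ through $h_k$ and through $\chi_k(1-\tanh b_k)$. Both have zero derivative in $b_k$ at this point. A later pair $j$ enters the earlier $t_i$ only through $(h_j)_+^2$, whose gradient vanishes at $h_j=0$. Together with Lemma 3(b), this proves the claim. ∎

#### A.4.3 Hiding the Metric

Define $n_j=4n-j$ for $0\le j<n$, $n_n=2n$ and $n_{n+1}=n$. Put

$$
\mu_0=\tfrac14,\qquad \mu_j=n\Big(\frac1{n_j}-\frac1{n_{j-1}}\Big)\quad(1\le j\le n+1).
$$

These weights sum to one. All are at least $1/(16n)$, and $\mu_0,\mu_n,\mu_{n+1}\ge1/6$.

A *cell* is a copy of $\mathbb R^{n+2}$. We describe a vector $x$ in it by $y_j=x_j/\sqrt{\mu_j}$ for $0\le j\le n$ and by $r=x_{n+1}/\sqrt{\mu_{n+1}}$. The *soft direction* is the unit vector $u=(\sqrt{\mu_j})_j$. Moving along $u$ shifts all $y_j$ and $r$ at unit speed. The metric of the cell is

$$
D_0=uu^\top+\rho(I-uu^\top).
$$

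The $\mu$-variance of $(y_0,\dots,y_n,r)$ equals $|x|^2-\langle u,x\rangle^2\le\delta^2\|x\|_{D_0}^2$. Consequently,

$$
|y_0|,\ |y_n|,\ |r|,\ \frac{|y_0-r|}\delta,\ \frac{|y_n-r|}\delta\le C\|x\|_{D_0},\qquad \sum_{j=1}^n\frac{(y_{j-1}-y_j)^2}{\delta^2}\le Cn\|x\|_{D_0}^2. \tag{6}
$$

A *stage* consists of $K$ cells, with coordinates $y_{s,j}$ and $r_s$. We also write $D_0$ for direct sums of the cell metric. For a function of cells, $\nabla^\circ$ now denotes its vector of derivatives along the soft directions. These are orthonormal eigenvectors of $D_0$ with eigenvalue one, so

$$
\|\nabla F\|_{D_0^{-1}}\ge|\nabla^\circ F|\quad\text{for every differentiable }F. \tag{7}
$$

Let $w=(a,b)$, where $a_s=(y_{s,0}-r_s)/\delta$ and $b_s=(y_{s,n}-r_s)/\delta$. Write $w+r=(a+r,b+r)$. With $\phi(t)=t-\frac1n\tanh(nt)$, define

$$
m_s=\sum_{j=1}^n\phi\Big(\frac{y_{s,j-1}-y_{s,j}}\delta\Big),
$$

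$$
g=\Delta-R(w+r)+(1-\delta)R(w)+\delta C_0\sum_s\psi(m_s), \tag{8}
$$

$$
\Gamma=\sum_s\big[(y_{s,0})_-^2+(y_{s,n})_-^2+(r_s)_-^2\big].
$$

The two copies of $R$ in (8) form the lifting: their $r$-derivatives cancel at $r=0$. The terms $\psi(m_s)$ reveal a cell one coordinate at a time. The penalty $\Gamma$ will supply the PL inequality where $g$ is large.

Order the $y_{s,j}$ lexicographically, and put $k_0=\lfloor K/(2+4C_0)\rfloor$.

**Lemma 5.**

*(a) The functions $g$ and $\Gamma$ are $C$-smooth in the metric $D_0$, and $\|\nabla g\|_{D_0^{-1}}^2\le C\Delta$.*

*(b) $\nabla^\circ g\le0$, $\nabla^\circ\Gamma\le0$, $|\nabla^\circ g|\ge c/\log K$ and $|\nabla^\circ\Gamma|^2\ge\Gamma$.*

*(c) $g\le C_1(\Delta+\sqrt\Gamma)$ for an absolute constant $C_1$.*

*(d) At $r=0$, both functions have zero derivative in $r$. Suppose also that $y_{k,j}$ and all later $y$-coordinates vanish, with $k\le k_0$. Then $g\ge\Delta/2$, and both functions have zero derivative in every $y$-coordinate after $y_{k,j}$.*

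*Proof.* Since $\tau(w+r)=\tau(w)$,

$$
g=\Delta-R_1(w+r)+(1-\delta)R_1(w)+\delta C_0\sum_s\big(\psi(m_s)-\tau_s(w)\big). \tag{9}
$$

Also $|m_s-(a_s-b_s)|\le1$, so each summand has absolute value at most $2$.

(a) By (6), the linear map from the stage to $(w,r)$ has norm at most $C$ from $\|\cdot\|_{D_0}$ to $|\cdot|$. So the $R_1$ terms of (9) are $C$-Lipschitz and $C$-smooth in $D_0$.

We have $|\phi'|\le1$ and $|\phi''|\le n$. By (6) and Cauchy–Schwarz, $m_s$ is $Cn$-Lipschitz and $Cn^2$-smooth on its cell. The same then holds for $\psi(m_s)-\tau_s$. The last term of (9) is therefore $C\delta n^2$-smooth. Its gradient has squared dual norm at most $C\delta^2n^2K\le C\Delta$. The claim for $\Gamma$ follows directly from (6).

(b) A soft shift fixes $w$ and all $m_s$. Hence $\nabla^\circ g=-(\nabla_aR+\nabla_bR)(w+r)$, and Lemma 4(b) applies. The $s$-th entry of $\nabla^\circ\Gamma$ is $-2[(y_{s,0})_-+(y_{s,n})_-+(r_s)_-]$.

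(c) Put $v=a-\tau(w)$. By (9), Lemma 4(a) and $\Delta\ge1$,

$$
g\le C\Delta-P(v+r)+(1-\delta)P(v).
$$

Since $S$ is nondecreasing, Lipschitz and at least $-1$,

$$
-S(v+r)+(1-\delta)S(v)\le C|r_-|+1 .
$$

The function $x\mapsto N(x_-)$ is convex, and $v+r=(1-\delta)v+\delta(v+r/\delta)$. Thus

$$
N((v+r)_-)-(1-\delta)N(v_-)\le|(\delta v+r)_-| .
$$

Finally, $v_s\ge\min\{a_s,b_s\}$ gives $\delta v_s+r_s\ge\min\{y_{s,0},y_{s,n}\}$. So both $|r_-|$ and $|(\delta v+r)_-|$ are at most $\sqrt\Gamma$.

(d) Differentiate (8) in $r$ with $y$ fixed. At $r=0$ the result is

$$
\Big[-\Big(1-\frac1\delta\Big)-\frac{1-\delta}\delta\Big](\nabla_aR+\nabla_bR)(w)=0 .
$$

Under the further hypothesis, Lemma 4(c) applies to $w$. The summands of (9) with $s>k$ vanish, so $g\ge\Delta-\delta(1+2C_0)k\ge\Delta/2$.

Lemma 4(c) also gives the required zero derivatives of the $R$ terms. For $s>k$, $\psi(m_s)$ vanishes near the point. For $j'>j$, the derivative of $m_k$ in $y_{k,j'}$ involves only $\phi'(0)=0$. Lastly, $\Gamma$ has zero derivative in any coordinate that equals zero. ∎

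#### A.4.4 A Globally PL Function

Take $J$ stages $x^0,\dots,x^{J-1}$. Let $\alpha(t)=t_+^2/(1+t_+^2)$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Define

$$
G_j=\frac{g(2^jx^j)}\Delta,\qquad \Gamma_j=\frac{\Gamma(2^jx^j)}{\Delta^2},
$$

$$
f=\sum_{j=0}^{J-1}4^{-j}\Big[1-\zeta(G_{j-1})\big(1-\alpha(G_j)\big)+\Gamma_j\Big], \tag{10}
$$

with the convention $\zeta(G_{-1})=1$.

Put $q=k_0(n+1)$. For $0\le i<q$, let $\mathcal V_{jq+i}$ be spanned by all $y$-coordinates of the stages before $j$ and the first $i$ $y$-coordinates of stage $j$.

**Lemma 6.** *The function $f$ is $(C/\Delta)$-smooth in $D_0$, with $\inf f=0$ and $0<f(0)\le4/3$. It satisfies*

$$
\|\nabla f\|_{D_0^{-1}}^2\ge\frac c{\Delta^2\log^2K}\,f. \tag{11}
$$

*If $x\in\mathcal V_t$ and $\lfloor t/q\rfloor\le J-2$, then $\nabla f(x)\in\mathcal V_{t+1}$ and $f(x)\ge4^{-1-t/q}$.*

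*Proof.* **Smoothness.** By Lemma 5(a), $G_j$ and $\Gamma_j$ are $(C4^j/\Delta)$-smooth, and $\nabla G_j$ has squared dual norm at most $C4^j/\Delta$. The functions $\alpha,\zeta$ are bounded and regular. Each term of (10) is therefore $(C/\Delta)$-smooth, and each stage occurs in at most two terms.

**PL inequality.** We have $\partial f/\partial G_j\ge4^{-j}\zeta(G_{j-1})\alpha'(G_j)\ge0$. By Lemma 5(b), the soft derivatives of $g$ and $\Gamma$ have the same sign and cannot cancel. So (7) gives

$$
\|\nabla f\|_{D_0^{-1}}^2\ge\frac c{\Delta^2\log^2K}\sum_j4^{-j}\big[\zeta(G_{j-1})^2\alpha'(G_j)^2+\Gamma_j\big]. \tag{12}
$$

Moreover, $\alpha'(G_j)^2+\Gamma_j\ge c\,\alpha(G_j)$. For $G_j\le2C_1$ this follows from the formula for $\alpha$. For $G_j>2C_1$, Lemma 5(c) gives $\Gamma_j>1$.

Let $j_*$ be the first index with $G_j>1/4$, or $J-1$ if there is none. For $j\le j_*$ we have $\zeta(G_{j-1})=1$, so the bracket in (10) is $\alpha(G_j)+\Gamma_j$. Later brackets are at most $1+\Gamma_j$, and $\sum_{j_*<j<J}4^{-j}\le C4^{-j_*}\alpha(G_{j_*})$. Thus $f$ is at most $C$ times the sum in (12), proving (11).

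Clearly $f\ge0$. Smoothness and (11) show that preconditioned gradient descent drives $f$ to zero, so $\inf f=0$.

**Chain property.** Let $t=jq+i$ with $0\le i<q$, and let $x\in\mathcal V_t$. Lemma 5(d) gives $G_{j'}\ge1/2$ for all $j'\ge j$. Hence $\partial f/\partial G_{j'}=0$ for $j'>j$, and $\nabla\Gamma_{j'}=0$ for these stages as well. The same lemma shows that all $r$-derivatives vanish and that only one new coordinate of stage $j$ can appear. Thus $\nabla f(x)\in\mathcal V_{t+1}$.

The term of (10) with index $j+1$ is at least $4^{-j-1}$. At $x=0$, every bracket is at most one and the first is positive. ∎

#### A.4.5 Embedding with a Diagonal Metric

Choose $K=\lfloor c\kappa\sqrt\rho/\log^2(2\kappa\rho)\rfloor$ with $c$ small. The hypothesis on $\kappa$ ensures that $K$ is large and $\Delta\ge1$. The condition number $C\Delta\log^2K$ from Lemma 6 is then at most $\kappa/4$, and

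$$
q\ge\frac{c\,\kappa\rho^{3/4}}{\log^2(2\kappa\rho)}. \tag{13}
$$

Take $J=\lfloor T/q\rfloor+2$, so that $f$ has $M=JK(n+2)$ variables. Order its $y$-coordinates lexicographically, and put all $r$-coordinates last. Let $L=\lceil64\rho M(M+T+1)\rceil$ and $d\ge4nJKL$. This bound is polynomial in $\kappa,\rho,T$.

**A random frame.** Draw a uniform sign $\varsigma$ and nested sets

$$
[4n]=I_0\supset I_1\supset\dots\supset I_{n+1},
$$

where $I_j$ is a uniform subset of $I_{j-1}$ of size $n_j$. The vectors $o_j=\varsigma\mathbf 1_{I_j}/n_j$ form a mean-zero martingale with $\langle o_i,o_j\rangle=1/n_{\min\{i,j\}}$. With $o_{-1}=0$, the vectors

$$
e_j=\sqrt{n/\mu_j}\,(o_j-o_{j-1})
$$

are therefore orthonormal. Each has mean zero given the earlier ones. The coordinate projection onto $I_{n+1}$ maps $e_j$ to $\sqrt{\mu_j}\sum_i\sqrt{\mu_i}\,e_i$, so it acts on their span as $uu^\top$.

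For each cell, concatenate $L$ independent copies of these vectors and divide by $\sqrt L$. Use disjoint coordinates and independent draws for different cells. This gives a matrix $E\in\mathbb R^{d\times M}$ with orthonormal columns $E_1,\dots,E_M$.

Let $D$ be diagonal, with entry $1$ on all the sets $I_{n+1}$ and entry $\rho$ elsewhere. Then $DE=ED_0$. Conditional independence of the copies gives, for every vector $v$ determined by $E_1,\dots,E_{i-1}$,

$$
\mathbb E\big[\langle E_i,v\rangle^2\mid E_1,\dots,E_{i-1}\big]\le|v|^2/L. \tag{14}
$$

**The resisting oracle.** Fix a deterministic method with queries $z_0,\dots,z_{T-1}$ and output $z_T$. We build a matrix $U$ with orthonormal columns while running it.

When $z_t$ arrives, the columns belonging to $\mathcal V_t$ are already fixed. For $t<T$ we now fix the remaining columns belonging to $\mathcal V_{t+1}$. For $t=T$ we fix all remaining columns.

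To fix column $i$, let $W_i$ be the span of the previous columns and the points received so far. Let $U_i$ be the normalized projection of $E_i$ onto $W_i^\perp$. If that projection is zero, choose a unit vector in $W_i^\perp$ by a fixed rule.

Every column outside $\mathcal V_t$ is orthogonal to $z_t$, so $U^\top z_t\in\mathcal V_t$. By Lemma 6, the value and gradient of $\theta\mapsto f(U^\top\theta)$ at $z_t$ depend only on the columns fixed so far. We return them as the answer. All answers are consistent with the final $U$.

The space $W_i$ is determined by $E_1,\dots,E_{i-1}$ and has dimension at most $M+T+1$. Also $|U_i-E_i|\le2|\mathrm{Proj}_{W_i}E_i|$. Applying (14) to an orthonormal basis of $W_i$ gives

$$
\mathbb E\|U-E\|_F^2\le\frac{4M(M+T+1)}L\le\frac1{16\rho}.
$$

Fix an outcome with $\|U-E\|_{\mathrm{op}}\le1/(4\sqrt\rho)$.

**The loss.** Put $\tilde U=D^{-1/2}UD_0^{1/2}$. Since $D^{-1/2}ED_0^{1/2}=E$, we have $\|\tilde U-E\|_{\mathrm{op}}\le1/4$. The singular values of $\tilde U$ thus lie in $[3/4,5/4]$, which gives

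$$
\|U^\top\theta\|_{D_0}\le\tfrac54\|\theta\|_D,\qquad \tfrac34\|v\|_{D_0^{-1}}\le\|Uv\|_{D^{-1}}\le\tfrac54\|v\|_{D_0^{-1}} .
$$

So $f(U^\top\theta)$ is smooth and PL in the diagonal metric $D$, with condition number at most $(5/3)^2\kappa/4\le\kappa$. A positive multiple $\mathcal L$ of it satisfies AS 1–2. Since $U^\top z_T\in\mathcal V_T$, Lemma 6 yields

$$
\mathcal L(z_T)\ge\tfrac3{16}\,4^{-T/q}\,\mathcal L(0)>0.
$$

With (13), this proves the theorem for deterministic methods.

For span methods, take $U=E$ for any fixed outcome. Lemma 6 and induction give $z_t\in E\mathcal V_t$, whatever the method's random choices. The same bound follows. ∎
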